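# Near-Optimal Active Learning on Weighted Graphs Using One Non-adaptive and One Adaptive Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much adaptivity is needed to reconstruct a smooth binary signal on a weighted graph, when the signal follows the binary Markov random field (ferromagnetic Ising) model. We show that two rounds of sampling suffice on every graph. If some sequential method attains error $\epsilon$ with $q$ samples, then a polynomial-time hybrid method attains error $\tilde O(\epsilon)$ with $\tilde O(q)$ expected samples, using one non-adaptive round and one adaptive round. The hidden factors are polylogarithmic in $q/\epsilon$ and independent of the graph. The first round alone attains error $\tilde O(\sqrt\epsilon)$, and this exponent is optimal. Both results follow from a geometric characterization: up to such factors, optimal active learning amounts to covering a metric on the nodes by few approximate shortest paths.

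***Index Terms:*** active learning on graphs, hybrid sampling, rounds of adaptivity, Ising model

## 1. Introduction

We consider the recovery of a binary signal from a few of its values. The input is a graph $G=(V,E)$ with $n$ nodes and similarity weights $w_{uv}\ge0$. The unknown signal $f:V\to\{-1,+1\}$ is smooth, in the sense that it is drawn from

$$\Pr[f]\ \propto\ \exp\Big(-\sum_{uv\in E}w_{uv}\,\mathbf 1[f(u)\ne f(v)]\Big).\tag{1}$$

This model underlies much of graph-based active learning [3, 4]. A method samples some nodes and predicts the rest. Its *error* is the expected fraction of mislabeled nodes.

Sampling methods are of two kinds. *Non-adaptive* methods select all the nodes in advance [5, 6, 7]. *Sequential* methods use each label to choose the next node [2, 3, 4]. En Gad, Gadde, Avestimehr and Ortega [1] compared the two in experiments. Non-adaptive sampling did better on small budgets, and boundary search did better at high accuracy. They proposed a hybrid that runs one after the other, and raised the question of an optimal switching criterion. Behind this lies a broader question: can a simple hybrid be as good as the best possible method?

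Known guarantees do not answer it. Optimal sequential methods can be computed on paths [10]. On general graphs, even the next greedy step needs posterior probabilities for which no polynomial-time algorithm is known [4]. The guarantees in [6] concern a Gaussian relaxation, in which the selection ignores the labels. For adversarial signals, there are near-optimal selections on trees [8], and approximation algorithms on general graphs [9] for the non-adaptive objective of [7]. We know of no earlier result comparing a bounded number of rounds with the optimal sequential method under (1) on general graphs.

Our main contribution is a positive answer. Suppose that some sequential method, with unlimited computation, has error $\epsilon$ and uses $q$ samples. We give a polynomial-time hybrid with two properties, valid for every graph and all weights:

1. After its non-adaptive round of $\tilde O(q)$ samples, its error is $\tilde O(\sqrt\epsilon)$. Thus, up to logarithms, adaptivity can at most square the error. On a path it does square it.

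2. After one more round, of $\tilde O(q)$ expected samples, its error is $\tilde O(\epsilon)$. Thus all further rounds together gain only polylogarithmic factors.

The hidden factors are powers of $\log(q/\epsilon)$, so the bounds are informative once $\epsilon$ is below an inverse power of $\log q$. This is the high-accuracy regime, and it extends to exact recovery, where $\epsilon\ll1/n$.

The reason behind both statements is structural. There is always a list of $\tilde O(q)$ *pairs* of nodes such that a typical node lies almost on a shortest path between the ends of one pair. Here distance means probability of disagreement. The first round samples the ends of these paths, and the second refines the paths whose ends disagree.

## 2. Hybrid Algorithm for Weighted Graphs

We first recall the methods that we build on, and then describe the new algorithm. It is analyzed in Section 3.

### 2.1. Earlier $S^2$ and Hybrid Algorithms

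The $S^2$ algorithm [2] repeatedly bisects a shortest path between oppositely labeled nodes. Weighted $S^2$ [1] assigns lengths to the edges and bisects by length. The hybrid of [1] starts with spectral sampling [5], and moves to weighted $S^2$ when its predictions stabilize.

### 2.2. A Two-Round Version

We keep the two phases and the subdivision of paths by length, but replace the lengths and the spectral phase. Define the metric $d(u,v)=\Pr[f(u)\ne f(v)]$. The *detour* of a node $v$ from a pair $(a,b)$ is

$$g(v;a,b)=\tfrac12\big(d(a,v)+d(v,b)-d(a,b)\big)=\Pr[f(a)=f(b)\ne f(v)].$$

We allow $a=b$, in which case the detour is $d(a,v)$. The *mean detour* of a list $\mathcal P$ of pairs is

$$\Gamma(\mathcal P)=\frac1n\sum_{v\in V}\ \min_{(a,b)\in\mathcal P}g(v;a,b),\qquad \Gamma(\emptyset)=1.$$

---

**Algorithm 1.** Two-round hybrid

**Inputs:** graph $G$, number of pairs $k$, precision $\epsilon$.

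1. Draw synthetic signals from (1). Let $\hat d,\hat g,\hat\Gamma$ be the empirical versions of $d,g,\Gamma$.
2. Starting from $\mathcal P=\emptyset$, add $k$ times the pair that lowers $\hat\Gamma(\mathcal P)$ the most.
3. Assign to each node $v$ its best pair in $\mathcal P$, the end $a$ of that pair nearer to $v$ in $\hat d$, and a *level* $\tau$. The level is the least of $\epsilon,2\epsilon,4\epsilon,\dots$ that is at least the empirical detour of $v$. Nodes with the same pair, end and level form a *chain*.
4. Split each chain into *cells* according to $\lfloor\hat d(a,v)/\tau\rfloor$. Represent each cell by its node farthest from $a$ in $\hat d$. Let $c$ be the farthest representative.
5. **Round 1.** Sample $a$ and $c$ for every chain.
6. **Round 2.** If $f(a)=f(c)$, predict $f(a)$ on the whole chain. Otherwise sample all its representatives, and give each cell the label of its representative.

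---

Steps 1–4 use no labels. The number $\hat\Gamma(\mathcal P)$ provides a switching criterion. By Lemma 6 below, the final error is $O(\epsilon+\hat\Gamma(\mathcal P))$, so Step 2 can stop when this bound meets the target. Theorem 1 shows that this happens nearly as early as it could for any method.

## 3. Analysis of the Hybrid Algorithm

### 3.1. Notation

Let $q\ge1$, $0<\epsilon\le1/2$ and $\Lambda=\log_2(2q/\epsilon)$. The notation $\tilde O$ hides absolute constants and powers of $\Lambda$. Call $(q,\epsilon)$ *achievable* if some sequential method, possibly randomized, has error at most $\epsilon$ and uses at most $q$ samples in expectation.

Let $X=\{v:f(v)=-1\}$. For $A\subseteq B\subseteq V$, define the *effective cut*

$$F_B(A)=\ln\frac{\Pr[X\cap B=\emptyset]}{\Pr[X\cap B=A]}.$$

Then $F_V$ is the ordinary cut function of $G$. For smaller $B$, the nodes outside $B$ have been summed out.

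We use four standard facts.

- **(F1)** For $v\notin L$, the probability $\Pr[f(v)=-1\mid f=x\text{ on }L]$ is smallest when $x\equiv+1$. This follows from the FKG inequality [11].
- **(F2)** $\mathbb E[f(a)f(b)]\ge\mathbb E[f(a)f(v)]\,\mathbb E[f(v)f(b)]$, by Griffiths' inequality [11]. Equivalently, $g(v;a,b)\ge d(a,v)\,d(v,b)$.
- **(F3)** There is a random subset of $E$ such that $f$ is obtained by giving independent fair signs to its connected components, called *clusters*. Decreasing events of this subset are positively correlated [12].
- **(F4)** A symmetric submodular function $F$ on the subsets of $B$ has a Gomory–Hu tree [13]. This is a tree on $B$ in which the two sides of each edge $uv$ minimize $F$ among the sets separating $u$ from $v$.

### 3.2. Effective Cuts

Call a function $F$ on the subsets of $B$ *cut-like* if $F(\emptyset)=0$, $F(A)=F(B\setminus A)$, and

$$F(A_1\cap A_2\cap A_3)+\sum_{i=1}^3F\Big(A_i\setminus\bigcup_{j\ne i}A_j\Big)\le\sum_{i=1}^3F(A_i)\tag{2}$$

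for all $A_1,A_2,A_3\subseteq B$. Taking $A_3=\emptyset$ gives

$$F(A_1\setminus A_2)+F(A_2\setminus A_1)\le F(A_1)+F(A_2).\tag{3}$$

Hence $F\ge0$, and complementing $A_2$ shows that $F$ is submodular.

For disjoint $P,Q$, put $I(P,Q)=F(P)+F(Q)-F(P\cup Q)\ge0$. If $P,Q,Q',R$ partition $B$, then (2) applied to $P\cup R$, $Q\cup R$, $Q'\cup R$ gives

$$I(P,Q)+I(P,Q')\le I(P,Q\cup Q').$$

So $I$ is monotone in each argument, and for disjoint $P,Q_1,\dots,Q_r$,

$$\sum_iI(P,Q_i)\le I(P,B\setminus P)=2F(P).\tag{4}$$

For ordinary cuts (2) is classical, and its consequence for $I$ is known as monogamy [14]. The next lemma shows that it survives summing out nodes. The proof uses the change of variables of Ellis and Monroe [15].

**Lemma 1.** *(i) Every $F_B$ is cut-like. (ii) If $P\subseteq A\subseteq B$, then $F_A(P)\ge F_B(P)-\frac12I_B(P,B\setminus A)$, where $I_B$ is computed from $F_B$.*

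*Proof.* Take four signals $f_1,\dots,f_4$, and at each node set

$$\begin{aligned}y_1&=\tfrac12(f_1+f_2+f_3+f_4),&y_2&=\tfrac12(f_1+f_2-f_3-f_4),\\ y_3&=\tfrac12(f_1-f_2+f_3-f_4),&y_4&=\tfrac12(-f_1+f_2+f_3-f_4).\end{aligned}$$

The map is orthogonal, so the product of the four probabilities (1) is proportional to $\exp\big(\sum_{uv}\frac12w_{uv}\,y(u)\cdot y(v)\big)$.

Sign patterns with an even number of minus signs map to the eight vectors $\pm2e_i$. The others map to the group of eight vectors in $\{\pm1\}^4$ with product $1$. Every monomial in $y_1,\dots,y_4$ has a nonnegative sum over each of these two sets.

Fix the four signals on some nodes, expand the exponential, and sum over the other nodes. The result is a power series in the fixed coordinates with nonnegative coefficients. This remains true if we insert factors $y_i(v)$, or factors $e^{2hy_1(v)}$ with $h\ge0$.

(i) On $B$, let $f_i$ have minus set $A_i$ for $i\le3$, and let $f_4\equiv-1$. Replacing every fixed coordinate by its absolute value cannot decrease the power series. A node in exactly one $A_i$ has $y\in\{2e_2,2e_3,2e_4\}$ and is unchanged. A node in all three gets the pattern $(+,+,+,+)$. Every other node gets $y=(1,1,1,1)$, which is the pattern $(+,+,+,-)$.

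Thus the new $f_i$ has minus set $A_i\setminus\bigcup_{j\neq i}A_j$ for $i\le3$, and the new $f_4$ has plus set $A_1\cap A_2\cap A_3$. Taking logarithms gives (2).

(ii) Let $Q=A\setminus P$ and $R=B\setminus A$. For signs $s,t$, define

$$Z_{st}(h)=\mathbb E\Big[e^{h\sum_{v\in R}f(v)}\,\mathbf 1[f=s\text{ on }P,\ f=t\text{ on }Q]\Big],\qquad \phi=\ln\frac{Z_{++}Z_{--}}{Z_{+-}Z_{-+}}.$$

Then $\phi(0)=2F_A(P)$, and $\phi(\infty)=I_B(P,Q)=2F_B(P)-I_B(P,R)$.

Give $f_1,\dots,f_4$ the values $(+,-),(-,+),(+,+),(-,-)$ on $(P,Q)$, and tilt each by the field $h$ on $R$. Then $y=2e_3$ on $P$ and $y=2e_4$ on $Q$. These coordinates are nonnegative, so $\phi'(h)=-2\sum_{v\in R}\mathbb E\,y_2(v)\le0$ for $h\ge0$. Hence $\phi(0)\ge\phi(\infty)$. ∎

The next lemma explains why pairs appear. Given a threshold $\kappa>0$, call a nonempty set $A\subseteq B$ *light* if $F(A)<\kappa$. The set $B$ itself is light.

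**Lemma 2.** *Let $F$ be cut-like, and suppose that every family of disjoint light sets has at most $D$ members.*

*(i) There is a list of at most $2D$ pairs in $B$ such that each $v\in B$ has a listed pair $(a,b)$ for which no light set contains $v$ and avoids $a,b$.*

*(ii) Suppose also that each light set of size at most $|B|/2$ has size at most $s<|B|/2$. Then there is a set of at least $|B|-sD$ nodes, no two of which are separated by a light set.*

*Proof.* Let $\mathcal T$ be a Gomory–Hu tree of $F$.

(i) By (3), distinct minimal light sets are disjoint. Choose a node in each, and let $\mathcal T_0$ be the subtree spanned by the chosen nodes. Let $R$ consist of the chosen nodes and the nodes of degree at least three in $\mathcal T_0$. Then $|R|\le2D$, and $R$ meets every light set.

List the pairs of nodes of $R$ that are consecutive along $\mathcal T_0$, or list $(a,a)$ if $R=\{a\}$. A node of $R$ is served by any pair containing it. Any other node $v$ lies in a component $W$ of $\mathcal T-R$. This component has one or two neighbors in $R$, and some listed pair $(a,b)$ contains them.

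Suppose that a light set $A$ contains $v$ and avoids $a,b$. Let $aa'$ be a tree edge with $a'\in W$, and let $Y$ be its side containing $a$. The set $Y\setminus A$ still separates $a$ from $a'$, so $F(Y\setminus A)\ge F(Y)$. By (3), $A\setminus Y$ is light, and it contains $v$. Repeating this for the other neighbor, if there is one, gives a light subset of $W$. This is impossible, since $W$ avoids $R$.

(ii) Each tree edge whose sides are light has a side of size at most $s$. Two such small sides cannot cover $B$, so they are nested or disjoint. Their union therefore has at most $sD$ nodes. The tree path between two remaining nodes has no edge with light sides. A set separating the two nodes separates the ends of an edge on this path, so it is not light. ∎

We also need to know that a cut-like function is nearly additive on sparse random sets.

**Lemma 3.** *Let $F$ be cut-like on $B$, and let $T\subseteq B$ have at least $rm$ nodes, for integers $r\ge2$ and $m\ge1$. Suppose that $F\ge\kappa$ on every set separating two nodes of $T$. For $A\subseteq T$, put*

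$$\tilde F(A)=\min_{Y\subseteq B}\big\{F(Y)+\kappa\,|(Y\cap T)\triangle A|\big\}.$$

*If $A$ is a uniformly random $m$-subset of $T$, then $\mathbb E\tilde F(A)\ge(1-2/r)\kappa m$.*

*Proof.* View $(Y,A)$ as a subset of the disjoint union of $B$ and a copy of $T$. The expression in braces is $F$ plus the cut function of a matching, so it is cut-like. Applying (2) to three minimizers shows that $\tilde F$ is cut-like on $T$. The hypothesis gives $\tilde F(\{v\})\ge\kappa$ for all $v\in T$.

Adding the nodes of $A$ one at a time, and using the monotonicity of $\tilde I$, we get

$$\tilde F(A)\ge\sum_{v\in A}\Big(\tilde F(\{v\})-\tilde I(\{v\},A\setminus\{v\})\Big).$$

Given $v\in A$, the set $A\setminus\{v\}$ is distributed like each of $r$ disjoint random $(m-1)$-subsets of $T\setminus\{v\}$. By (4), the subtracted term has conditional mean at most $2\tilde F(\{v\})/r$. ∎

This lets us pass from effective cuts to probabilities. Counting small cuts by their VC dimension is an idea of Kleinberg [16]. Feng, Guo and Zhang [17] use cut counting to show that highly connected subgraphs of an Ising model are monochromatic. The following bound is of that kind, but it applies to effective cuts and does not involve $n$.

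**Lemma 4.** *Let $K\ge8$ and $N=|B|$. Suppose that $F_B(A)\ge K/4$ whenever $\emptyset\ne A\subsetneq B$. Then for every integer $1\le m\le N$,*

$$\Pr\big[F_B(X\cap B)\ge(K-4)m\big]\le\big(e^7(N/m)^{80}e^{-K}\big)^m.$$

*Proof.* Let $H\ge K/2$, and suppose that the family $\{Y:F_B(Y)\le H\}$ shatters a set $T$ of size $t\ge4$. Lemma 3, with $r=4$ and $\kappa=K/4$, gives $H\ge K\lfloor t/4\rfloor/8$. So the VC dimension of this family is at most $32H/K+3\le40H/K$.

By the Sauer–Shelah lemma, a family of VC dimension $t$ has at most $\sum_{i\le t}\binom Ni\le(N/m)^te^m$ members. Our family therefore has at most $e^{m+\beta H}$ members, where $\beta=(40/K)\ln(N/m)$.

If $\beta>1/2$, the claimed bound exceeds $1$. Otherwise, put $H_0=(K-4)m$. Since $\Pr[X\cap B=Y]\le e^{-F_B(Y)}$, the probability is at most

$$\sum_{j\ge0}e^{m+\beta(H_0+j+1)-(H_0+j)}\le5\big(e^5(N/m)^{40}e^{-K}\big)^m,$$

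which is within the claimed bound. ∎

### 3.3. Covering by Pairs

**Theorem 1.** *If $(q,\epsilon)$ is achievable, then there is a list of $\tilde O(q)$ pairs with mean detour $\tilde O(\epsilon)$.*

The main step of the proof finds one useful pair in any large enough set of predictable nodes. We state it as a lemma.

**Lemma 5.** *Let $K\ge8$, and let $\ell\ge\max(K,20)$ be an integer. Let $L$ and $S\neq\emptyset$ be disjoint, with $|S|\ge\ell^6|L|$, and let $U=L\cup S$ have at most $2^\ell$ nodes. Suppose that $F_U(A)\ge K$ for every nonempty $A\subseteq S$. Then there are $a,b\in U$ and at least $\ell+2$ nodes $v\in S$ with*

$$g(v;a,b)\le p:=\ell^{750}e^{-K}.$$

*Proof.* We pass to a well-connected subset $B$ by a minimality argument, as in expander decompositions. If $B$ is small, Lemma 2 supplies the pair. If $B$ is large, we show that many of its nodes almost always lie in one cluster.

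*Step 1: the choice of $B$.* For nonempty $B\subseteq U$, define

$$D(B)=|B\cap L|+\max\sum_i\big(K-F_B(A_i)\big),$$

where the maximum is over families of disjoint nonempty sets $A_i\subseteq B$. The family $\{B\}$ shows that $D(B)\ge|B\cap L|+K$. For $B=U$, only sets that meet $L$ contribute positively. So $D(U)\le(K+1)|L|\le\ell^{-4}|U|$.

Let $\emptyset\ne A\subsetneq B$. For disjoint sets $A_i\subseteq A$, Lemma 1(ii) and (4) give $\sum_iF_A(A_i)\ge\sum_iF_B(A_i)-F_B(A)$. The same holds inside $B\setminus A$. Joining the optimal families of the two sides, we obtain

$$D(A)+D(B\setminus A)\le D(B)+2F_B(A).\tag{5}$$

Define the decreasing function

$$\eta(x)=\ell^{-4}\Big(2-\frac{\log_2x}{\ell}\Big)+\ell^{-2}\,\mathbf 1[x\le\ell^9],\qquad1\le x\le2^\ell.$$

Choose a minimal nonempty $B\subseteq U$ with $D(B)\le\eta(|B|)|B|+K/2$. One exists, because $U$ qualifies. Write $N=|B|$, $F=F_B$ and $D=D(B)$. Since $D\ge K$, we have $D\le2\eta(N)N$.

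If $1\le|A|\le N/2$, then neither $A$ nor $B\setminus A$ qualifies. By (5),

$$F(A)\ \ge\ \frac K4+\frac{\eta(|A|)-\eta(N)}2\,|A|\ \ge\ \frac K4+\frac{|A|}{2\ell^5}.\tag{6}$$

In particular, Lemma 4 applies to $B$. From now on, light sets are defined with $\kappa=K-1$. By the definition of $D$, the set $B$ contains at most $D$ disjoint light sets and at most $D$ nodes of $L$.

*Step 2: the case $N\le\ell^9$.* Here $D\le4N/\ell^2$, so $|B\cap S|\ge N/2$. One of the pairs in Lemma 2(i) serves at least $N/(4D)\ge\ell^2/16\ge\ell+2$ nodes of $S$.

For each such node $v$, the event $f(a)=f(b)\ne f(v)$ forces $F(X\cap B)\ge K-1$. Lemma 4 with $m=1$ bounds its probability by $e^7\ell^{720}e^{-K}\le p$.

*Step 3: the case $N>\ell^9$.* Here $D\le4N/\ell^4$. Let $A$ be light, with $|A|\le N/2$. The second bound in (6) gives $|A|\le2\ell^6\le\ell^9$. Then $\eta(|A|)-\eta(N)\ge\ell^{-2}$, and the first bound gives $|A|\le2\ell^3$.

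By Lemma 2(ii), there is a set $C\subseteq B\cap S$ with $|C|\ge N-(2\ell^3+1)D\ge N/2$, no two of whose nodes are separated by a light set.

Call a node *stray* if its cluster in (F3) contains at most $N/2$ nodes of $B$. Let $W$ be the set of nodes of $C$ that are stray with probability greater than $p$. Two nodes that are not stray lie in the same cluster. So any two nodes of $C\setminus W$ are in different clusters with probability at most $2p$, and are at distance at most $p$.

If $|W|<N/4$, then $|C\setminus W|>N/4\ge\ell+2$, and any pair $(a,a)$ with $a\in C\setminus W$ proves the lemma. We assume $|W|\ge N/4$ and derive a contradiction.

*Step 4: a subset of $W$ that is expensive to cut off.* Put $m=\lfloor N/\ell^9\rfloor$ and $z=2\ell^6m\le N/4$. Choose a random $\ell m$-subset $T$ of $W$, and then a random $m$-subset $A$ of $T$. Lemma 3 with $r=\ell$ gives $\mathbb E\tilde F(A)\ge(K-3)m$. Fix an $A$ for which this inequality holds conditionally on $A$.

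Let $A\subseteq Y\subseteq B$ with $|Y|\le z$. The set $T\setminus A$ is a uniformly random subset of $W\setminus A$, and $|W\setminus A|\ge N/8$. Hence

$$(K-3)m\le F(Y)+K\,\mathbb E|Y\cap(T\setminus A)|\le F(Y)+\frac{8Kz\ell m}N\le F(Y)+m.$$

If instead $z\le|Y|\le3N/4$, then (6) gives $F(Y)\ge z/(2\ell^5)\ge Km$. Therefore

$$F(Y)\ge(K-4)m\quad\text{if }|Y|\le\tfrac34N\text{ and either }Y\supseteq A\text{ or }|Y|\ge\tfrac14N.\tag{7}$$

*Step 5: the contradiction.* Being stray is a decreasing event. By (F3), all nodes of $A$ are stray with probability greater than $p^m$. Condition on clusters for which this happens.

At most $m$ clusters meet $A$. If together they contain at most $N/2$ nodes of $B$, select them all. Otherwise, select some of them that together contain between $N/4$ and $N/2$ nodes of $B$. This is possible because each contains at most $N/2$.

With probability at least $2^{-m}$, all selected clusters receive the sign $-1$. Independently, with probability at least $1/2$, at least half of the other nodes of $B$ receive $+1$. In that case $Y=X\cap B$ satisfies the condition in (7). Since $N/m\le2\ell^9$, Lemma 4 gives

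$$2^{-m-1}p^m<\big(e^7(2\ell^9)^{80}e^{-K}\big)^m.$$

Thus $\ell^{30}<4e^72^{80}$, which is false for $\ell\ge20$. ∎

*Proof of Theorem 1.* For $L\subseteq V$, let $\theta_v(L)=\Pr[f(v)=-1\mid f=+1\text{ on }L]$. This is zero for $v\in L$.

Take a method achieving $(q,\epsilon)$. Condition on its random choices, its final sample set $L$ and the observed labels. By (F1) and sign symmetry, each label of a node $v\notin L$ has posterior probability at least $\theta_v(L)$. So any prediction at $v$ is wrong with at least this probability. It follows that

$$\mathbb E\Big[\frac{|L|}q+\frac1{\epsilon n}\sum_v\theta_v(L)\Big]\le2.$$

We can therefore fix a set $L$ with $|L|\le2q$ and $\sum_v\theta_v\le2\epsilon n$.

Choose an integer $\ell=O(\Lambda)$ such that $\ell\ge\max(20,\ln(1/\epsilon))$ and such that $M=\lceil2q\rceil\ell^6$ satisfies $2M\le2^\ell$. For each $\tau\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\tau\le e^{-9}$, let

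$$V_\tau=\{v\notin L:\theta_v\le\tau\},\qquad K=\ln\frac1{2\tau}.$$

We check that Lemma 5 applies to every $M$-subset $S$ of $V_\tau$. Let $U=L\cup S$ and $v\in A\subseteq S$. By (3) and $I\ge0$, we have $F_U(A\triangle Y)\le F_U(A)+F_U(Y)$. Summing over subsets $Y$ of $S$,

$$\frac{\theta_v}{1-\theta_v}=\frac{\sum_{Y\not\ni v}e^{-F_U(A\triangle Y)}}{\sum_{Y\not\ni v}e^{-F_U(Y)}}\ge e^{-F_U(A)}.$$

Hence $F_U(A)\ge K$, as required.

Say that a pair *covers* $v$ if the detour of $v$ from it is at most $2\ell^{750}\tau$. A pair always covers its own ends. Let $W\subseteq V_\tau$ have at least $M$ nodes, and let $\mu$ be the largest fraction of $W$ covered by one pair. Draw an ordered $M$-subset $S$ of $W$ at random. By Lemma 5, some pair in $L\cup S$ always covers $\ell$ nodes of $S$ other than its ends.

There are at most $(2M)^2\le4^\ell$ ways to specify the ends, as nodes of $L$ or positions in $S$. There are at most $M^\ell$ ways to specify the other $\ell$ positions. Each specification succeeds with probability at most $\mu^\ell$, since removing covered nodes from $W$ cannot raise the covered fraction. So $1\le(4M\mu)^\ell$, that is, $\mu\ge1/(4M)$.

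Apply this repeatedly to the uncovered part of $V_\tau$. After at most $\lceil4M\ln(1/\epsilon)\rceil$ pairs, either at most $\epsilon n$ nodes remain or fewer than $M$ remain. In the second case, add $(v,v)$ for each remaining node. Do this for all $O(\Lambda)$ values of $\tau$, and add $(v,v)$ for each $v\in L$. The list has $O(q\Lambda^8)$ pairs.

For a node $v$, let $\tau_v\le\epsilon+2\theta_v$ be the least of $\epsilon,2\epsilon,\dots$ that is at least $\theta_v$. If $\tau_v>e^{-9}$, the detour of $v$ is at most $1\le e^9\tau_v$. Otherwise it is at most $2\ell^{750}\tau_v$, except for $O(\Lambda\epsilon n)$ uncovered nodes. Averaging gives mean detour $O(\epsilon\Lambda^{750})$. ∎

### 3.4. Query Complexity

**Theorem 2.** *Suppose that $(q,\epsilon)$ is achievable. Run Algorithm 1 with $k=\lceil C_0q\Lambda^9\rceil$, where $C_0$ is a large absolute constant. Its running time is polynomial in $n$, $q$ and $1/\epsilon$, and the following hold.*

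*(a) The two rounds use $\tilde O(q)$ samples in expectation, and give error $\tilde O(\epsilon)$.*

*(b) Stopping after the first round, and predicting $f(a)$ on each chain, always uses $\tilde O(q)$ samples and gives error $\tilde O(\sqrt\epsilon)$.*

*(c) Replacing the second round by a binary search over the representatives always uses $\tilde O(q)$ samples, takes $O(\log(1/\epsilon))$ rounds, and gives error $\tilde O(\epsilon)$.*

The proof rests on the fact that the labels along a chain behave almost like a threshold function.

**Lemma 6.** *Suppose that $|\hat d-d|\le\epsilon$ everywhere, and form the chains from any list of pairs. Each chain uses at most $23$ samples in expectation. A node of level $\tau$ is mislabeled with probability at most $23\tau$ in (a), at most $4\sqrt\tau$ in (b), and $O(\tau\log(1/\epsilon))$ in (c).*

*Proof.* Fix a chain with pair $(a,b)$, end $a$ and level $\tau$. Its nodes have $g(v;a,b)\le3\tau$. By (F2) and the choice of $a$,

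$$d(a,v)\le\sqrt{3\tau}+2\epsilon\le4\sqrt\tau.$$

This proves the bound for (b). It also shows that there are at most $1+5/\sqrt\tau$ cells, and that $f(a)\ne f(c)$ with probability at most $\min(1,4\sqrt\tau)$. So the second round costs at most $21$ samples in expectation, and the first costs at most $2$.

Let $E_v$ be the event $f(v)\ne f(a)$. For $u,v$ in the chain, put

$$x=\Pr[(E_u\cap E_b)\setminus E_v],\qquad y=\Pr[(E_v\cap E_b)\setminus E_u].$$

If $a,b,u,v$ are not distinct, then $xy=0$. Otherwise, apply (3) to $F_{\{a,b,u,v\}}$ with the sets $\{u,b\}$ and $\{v,b\}$. This gives $xy\le g(u;a,b)\,g(v;a,b)$. In both cases $\min(x,y)\le3\tau$. Also $\Pr[E_u\setminus E_v]\le x+g(u;a,b)$, and likewise with $u,v$ exchanged. Hence

$$\min\big(\Pr[E_u\setminus E_v],\ \Pr[E_v\setminus E_u]\big)\le6\tau.$$

These two probabilities have sum $d(u,v)$ and difference $d(a,u)-d(a,v)$. Therefore nodes in one cell satisfy $d(u,v)\le15\tau$, and

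$$\Pr[E_u\setminus E_v]\le8\tau\quad\text{whenever }\hat d(a,u)\le\hat d(a,v).\tag{8}$$

In (a), a node $v$ is mislabeled only if $E_v\setminus E_c$ occurs or $v$ disagrees with its representative. This has probability at most $23\tau$.

In (c), order the representatives as $r_1,\dots,r_J=c$ by their distance $\hat d$ from $r_0=a$. If $f(a)\ne f(c)$, binary search finds $i$ with $f(r_i)=f(a)\ne f(r_{i+1})$. We predict $f(a)$ on the first $i$ cells and $-f(a)$ on the rest.

The prediction on a cell $j<J$ is decided by the first query $r_h$ for which either $h\ge j$ and $f(r_h)=f(a)$, or $h\le j$ and $f(r_h)\ne f(a)$. This query lies on the fixed search path leading to $j$, which has $O(\log(1/\epsilon))$ nodes. By (8), each node of that path yields a prediction different from $f(r_j)$ with probability at most $8\tau$. Adding these terms to the bound for (a) finishes the proof. ∎

*Proof of Theorem 2.* The law (1) can be sampled approximately in polynomial time for arbitrary nonnegative weights, counting arithmetic operations [18]. By Hoeffding's inequality, $O(\epsilon^{-2}\log(n/\epsilon))$ synthetic signals give $|\hat d-d|\le\epsilon$ everywhere, except with probability $\epsilon/n$. The exceptional event adds at most $\epsilon$ to the error and to the expected number of samples. The remaining steps take polynomial time.

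Let $\mathcal P^*$ be the list from Theorem 1, of size at most $k^*=O(q\Lambda^8)$. The function $1-\hat\Gamma$ is monotone and submodular. So each greedy step closes at least a fraction $1/k^*$ of the remaining gap to $\hat\Gamma(\mathcal P^*)$, and

$$\hat\Gamma(\mathcal P)\le\hat\Gamma(\mathcal P^*)+e^{-k/k^*}\le\Gamma(\mathcal P^*)+3\epsilon=\tilde O(\epsilon).$$

There are $O(k\log(1/\epsilon))$ chains, each with at most $1+1/\epsilon$ cells. The mean level of a node is at most $\epsilon+2\hat\Gamma(\mathcal P)$. All three claims now follow from Lemma 6, with Jensen's inequality for (b). ∎

Lemma 6 with $\hat d=d$ also gives a converse to Theorem 1. If $k$ pairs have mean detour $\epsilon$, then $O(k\log(1/\epsilon))$ expected samples give error $O(\epsilon)$. So the pairwise metric $d$ determines the optimal sequential trade-off, up to polylogarithmic factors in the budget and the error.

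## 4. Examples

We close with two examples that show the limits of Theorem 2.

**1. A path.** Take nodes $0,\dots,n$, where $n$ is a large multiple of the integer $q$, and let $\epsilon\le1/4$. Choose equal weights so that each edge is cut, independently, with probability $\rho=q\sqrt\epsilon/n$. Pair up consecutive multiples of $n/q$. A node disagrees with both ends of its pair only if there is a cut edge on each side of it, so its detour is at most $\epsilon$. By Lemma 6, $O(q)$ expected samples give error $O(\epsilon)$.

Now take any non-adaptive set of $Q$ nodes, with $q\le Q\le n/4$, and add the multiples of $n/q$ to it. This leaves at most $2Q$ gaps, each of length at most $n/q$. Consider the node at position $i$ in a gap of length $t$. The samples cannot tell a single cut edge on its left from a single cut edge on its right. So it is mislabeled with probability at least

$$\min(i,t-i)\,\rho(1-\rho)^{t-1}\ge\tfrac12\rho\min(i,t-i).$$

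The gap contributes at least $\rho(t^2-1)/8$ expected mistakes. By convexity, the error is $\Omega(\sqrt\epsilon\,q/Q)$. Hence the square root in Theorem 2(b) is optimal, and one round needs $\Omega(q/\sqrt\epsilon)$ samples to reach error $O(\epsilon)$.

The same path with $q=1$ shows why (a) counts samples in expectation. With probability $\Omega(\sqrt\epsilon)$ there is exactly one cut edge, at a uniform position. Two rounds of at most $Q$ samples each can only locate it within one of $(Q+1)^2$ intervals. For large $n$, the error is then $\Omega(\sqrt\epsilon/Q^2)$.

**2. A single hyperedge.** Let $f$ be a random constant with probability $1-1/n$, and have independent fair signs otherwise. This law has the form (1) with one hyperedge in place of the edges. Its cut function is symmetric and submodular, but violates (2).

Sample $\lceil10\log_2n\rceil$ nodes, and sample all the others if these disagree. This uses $O(\log n)$ expected samples and has error at most $n^{-10}$. Every non-adaptive set of $n/2$ nodes has error at least $1/(4n)$. So Theorem 2(b) does not follow from submodularity or positive correlation alone.

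## 5. Conclusions

Under the Ising model, a polynomial-time hybrid with one non-adaptive and one adaptive round is within polylogarithmic factors of the optimal sequential method, on every weighted graph. Dropping the adaptive round costs at most a square root in the error, and on paths this cost is attained.

The power of the logarithm in our error bound is large, and we have not optimized it. It remains open whether the error can be made $O(\epsilon)$, and whether the dependence on $\log q$ can be removed. The analysis also assumes two classes and known weights, and it would be useful to relax both assumptions.
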